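# How Much Unlabelled Test Data Does a Transported Uncertainty Set Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) can be made less pessimistic by moving its uncertainty set towards the test distribution. Tian, Sha, Wu, He and Cui propose to reweight every member of the set by the covariate density ratio, using a small unlabelled test sample. We determine how small that sample can be. We consider bounded losses, a covariate domain of $k$ points, density ratios in $[1/\kappa,\kappa]$ for any fixed $\kappa>1$, and closed convex uncertainty sets defined through the law of the likelihood ratio. For uniformly integrable sets and training samples much larger than $k$, the minimax error for the transported robust risk is a staircase. With $J$ test points and $k^{1-1/j}\ll J\ll k^{1-1/(j+1)}$, it converges to a constant given by a moment problem of order $j$. For every $D$, we characterize the sets whose staircase reaches zero at step $D$. Every $D$ occurs, but no uniformly integrable divergence ball reaches zero. For a small fixed error $\varepsilon$ and large $k$, the $\chi^2$ ball requires $k^{1-\Theta(\sqrt\varepsilon)}$ test points, and the KL and CVaR balls require $k^{1-\Theta(\varepsilon)}$. These lower bounds hold even when the training distribution is known, in which case importance weighting needs only $O(\varepsilon^{-2})$ test points. They also apply to choosing the better of two predictors.

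## 1 Introduction

A model trained on one distribution may face a different covariate law and a different labelling rule at test time. DRO guards against such changes by optimizing the worst case over a set $\mathcal P$ around the training distribution. Unsupervised domain adaptation (UDA) corrects the covariate law using unlabelled test data.

Tian et al. [n.d.] combine the two ideas. They transport every $P_e\in\mathcal P$ by the map $\Psi P_e(x,y)\propto P_e(x,y)P_{\rm test}(x)/P_{\rm train}(x)$ and pose the objective

$$\min_{f\in\mathcal F}V(f),\qquad V(f)=\sup_{P'\in\Psi\mathcal P}\mathbb E_{P'}\big[(y-f(x))^2\big].\tag{1}$$

Their motivation is that a little unlabelled test data is often available. Their algorithm, ATDU, approximates (1) by a bootstrap quantile of reweighted losses. Their convergence rate compares this quantile with a weighted loss on the same data, so it leaves open how many test points (1) itself requires.

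We show that the combination can be much harder than either of its parts. An importance-weighted risk is linear in the density ratio, so it is an average over test points. In (1), the adversary's best response depends on the ratio at each covariate value. The objective can therefore depend on higher moments of the ratio, and the $j$th moment becomes visible only when the test sample contains $j$-fold repetitions. The difficulty lies in determining which moments a given uncertainty set depends on.

Our results concern $k$ covariate values, bounded density ratios and the law-invariant sets of Section 3.

1. For uniformly integrable sets and abundant training data, we find the limiting minimax error, including its constant, between consecutive sample sizes $k^{1-1/j}$ (Theorem 4.1). If both samples have size $o(k/\log k)$, no method gets past the first step (Theorem 4.2).

2. We classify the uniformly integrable sets for which $O(k^{1-1/D})$ test points give every fixed accuracy when the training distribution is known (Theorem 4.4). They are the sets that see a loss's shortfall below a threshold only through its mean, and its excess only through $D$ moments. The classification does not depend on how mild the covariate shift is.

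3. We find the order of the sample-size exponent for Cressie–Read and KL balls (Theorem 5.1). We also show that replacing the supremum by an exactly transported bootstrap quantile, with any fixed resample size $S\ge2$, still requires nearly linearly many test points at high accuracy (Proposition 4.6).

## 2 Related Work

### 2.1 Distributionally Robust Optimization

Duchi and Namkoong [2021] prove minimax lower bounds for estimating a divergence-based robust risk from training data. For a fixed predictor, that problem does not become harder as the domain grows. Frogner et al. [2019], Sutter et al. [2021] and Kepplinger and Vidyashankar [2026] use target information to constrain or anchor an uncertainty set. We know of no earlier sample-complexity bound for the transported objective (1).

The first level of our classification consists of the density-ratio neighbourhoods of DeRobertis and Hartigan [1981]. Their worst-case means are expectiles [Bellini et al., 2014]. Wasserman [1992] characterized these neighbourhoods by invariance under Bayesian updating and marginalization, and Ziegel [2016] characterized expectiles by elicitability. These are the closest precedents for the case $D=1$ of Theorem 4.4. Our theorem covers every $D$ and only uses reweightings arbitrarily close to one.

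### 2.2 Domain Adaptation and Functional Estimation

Ben-David and Urner [2012] show that learning under covariate shift can require order $\sqrt k$ samples. Zeng et al. [2024] obtain a $k/\log k$ lower bound for the related problem of estimating a treatment effect. The corresponding difficulty for an importance-weighted risk disappears when the training distribution is known. The difficulty we identify remains.

Our statistical arguments use established tools:

- Moment matching and its duality with polynomial approximation come from Lepski et al. [1999] and Raskhodnikova et al. [2009].
- The size-biasing device in the proof of Theorem 4.2 follows Wu and Yang [2016].
- Collision estimators and the exponents $1-1/j$ appear in Acharya et al. [2017] for Rényi entropy.
- Describing minimax error by a modulus goes back to Donoho and Liu [1991].

Sharp rates for particular distances and divergences are known [Valiant and Valiant, 2011, Han et al., 2016, Jiao et al., 2018]. Our contribution is the exact limit for the non-additive functionals (1), the classification of uncertainty sets, and the evaluation of the resulting moduli.

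### 2.3 Sample Requirements Comparison

Table 1 compares the objectives. In its second and third rows, each test point yields an independent draw of the relevant loss, because its label can be simulated. The remaining rows follow from Sections 4 and 5.

**Table 1:** Test points needed to evaluate one predictor to a small fixed error $\varepsilon$, for large $k$ and a known training distribution.

| Objective | Test points |
|---|---|
| DRO around the training distribution | $0$ |
| UDA by importance weighting | $O(\varepsilon^{-2})$ |
| Uniformly integrable set centred at $\Psi P_{\rm train}$ | bounded in $k$ |
| (1), density-ratio neighbourhood | $O(\varepsilon^{-2})$ |
| (1), set of degree $D$ | $\Theta(k^{1-1/D})$ |
| (1), $\chi^2$ ball | $k^{1-\Theta(\sqrt\varepsilon)}$ |
| (1), KL or CVaR ball | $k^{1-\Theta(\varepsilon)}$ |
| (1), reverse KL ball, or total variation ball of radius in $(0,1)$ | no finite number suffices |

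## 3 Method

**Settings.** Fix $\kappa>1$. An *instance* consists of:

- a training distribution $P$ on $\{1,\dots,k\}\times[0,1]$, with covariate marginal $p$;
- a test covariate distribution $q_x=r_xp_x$, with $r_x\in[1/\kappa,\kappa]$;
- a predictor $f$ with values in $[0,1]$.

For example, $d$ binary features give $k=2^d$. For $(X,Y)\sim P$, write $r=r_X$ and $l=(Y-f(X))^2$. The learner receives $f$, $I$ independent draws from $P$ and $J$ independent draws from $q$. The value $I=\infty$ means that $P$ is known.

**Uncertainty sets.** On a standard atomless probability space, let $\mathcal W$ be a nonempty, convex, $L^1$-closed set of random variables $w\ge0$ with $\mathbb Ew=1$. We assume that membership depends only on the law of $w$, and that $\mathcal W$ is closed under conditional expectations. Divergence balls have the last property by Jensen's inequality. Wasserstein balls are outside this framework.

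Let $\mathcal P$ consist of the distributions $P_e$ with $(dP_e/dP)(X,Y)\in\mathcal W$. Conditioning $w$ on $(X,Y)$ shows that the risk in (1) is

$$V=\sup_{w\in\mathcal W}\frac{\mathbb E[wrl]}{\mathbb E[wr]}.\tag{2}$$

For bounded $Z$, put $\rho(Z)=\sup_{w\in\mathcal W}\mathbb E[wZ]$. Let $u(t)=\rho(1_A)$, where $\Pr(A)=t$, and let $u_0=\lim_{t\downarrow0}u(t)$. We call $\mathcal W$ *regular* if $u_0=0$, which means that it is uniformly integrable.

**Errors.** Let $R(k,I,J)$ be the minimax value of $\mathbb E|\hat V-V|$ over instances. Let $R_0\le R$ be the same quantity for instances with $Y\equiv0$, where the labels are known in advance.

For minimization, fix $N\ge2$. The learner receives a class $\mathcal F$ of at most $N$ predictors and must return one of them. Its regret is $\mathbb EV(\hat f)-\min_{\mathcal F}V$.

**The modulus.** The *profile* of an instance is the joint law $\pi$ of $(r,l)$. It belongs to the weakly compact set $\Pi$ of laws on $[1/\kappa,\kappa]\times[0,1]$ with $\mathbb Er=1$. Equation (2) defines $V(\pi)$ for every $\pi\in\Pi$.

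Write $\pi\sim_j\pi'$ if $\mathbb E_\pi[r^ig(l)]=\mathbb E_{\pi'}[r^ig(l)]$ for $0\le i\le j$ and all bounded measurable $g$. Define

$$\omega_j=\sup\{|V(\pi)-V(\pi')|:\ \pi,\pi'\in\Pi,\ \pi\sim_j\pi'\}.$$

For regular sets, $\omega_j\downarrow0$ (Lemma A.1). The *degree* of a regular set is the least $j\ge1$ with $\omega_j=0$, or infinity if there is none.

Algorithm 1 attains the limiting error. Below, $(M)_i=M(M-1)\cdots(M-i+1)$. We make no claim about running time.

> **Algorithm 1**
>
> **Input:** the samples, the predictor, an order $j$, an integer $t_0$ and a tolerance $\delta$.
>
> 1. Let $N_x$ and $M_x$ be the training and test counts at $x$. Let $\hat g_{x,t}$ be the training average of $l^t$ at $x$, or zero if $N_x=0$.
> 2. Set $\eta=\max\{k/I,\ k^{1-1/j}/J\}^{1/2}$ and $\hat p_x=\max\{N_x/I,\ \eta/k\}$.
> 3. For $0\le t\le t_0$, let $\hat a_{0,t}$ be the training average of $l^t$. For $1\le i\le j$, set
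> $$\hat a_{i,t}=\sum_x\frac{(M_x)_i}{(J)_i}\,\frac{\hat g_{x,t}}{\hat p_x^{\,i-1}}.$$
> 4. **Return** the midpoint of the range of $V(\pi)$ over those $\pi\in\Pi$ with $|\mathbb E_\pi[r^il^t]-\hat a_{i,t}|\le\delta$ for all $i\le j$ and $t\le t_0$. Return zero if there is no such $\pi$.
>
> When $I=\infty$, replace training frequencies and averages by their population values.

## 4 Theory

### 4.1 The Minimax Error

Limits are taken along any sequence $k\to\infty$, with $\mathcal W$ and $\kappa$ fixed.

**Theorem 4.1.** Let $\mathcal W$ be regular and let $j\ge1$.

(i) If $J=o(k^{1-1/(j+1)})$, then $\liminf R_0(k,\infty,J)\ge\omega_j/2$. The minimax regret has lower limit at least $\omega_j/4$, even with two predictors and known $P$.

(ii) If $I/k\to\infty$ and $J/k^{1-1/j}\to\infty$, then $\limsup R(k,I,J)\le\omega_j/2$. The minimax regret has upper limit at most $\omega_j$.

In particular, $R(k,I,J)\to\omega_j/2$ when both sets of conditions hold.

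**Remark 4.1.** Let $J^*(k,\varepsilon)$ be the least $J\ge1$ with $R(k,\infty,J)\le\varepsilon$. Applying the theorem along subsequences gives, for $j\ge2$,

$$J^*(k,\varepsilon)=\Theta(k^{1-1/j})\qquad\text{if }\ \omega_j<2\varepsilon<\omega_{j-1}.$$

If $2\varepsilon>\omega_1$, then $J^*$ is bounded. A set of degree $D$ therefore needs $\Theta(k^{1-1/D})$ test points for every sufficiently small fixed $\varepsilon$. For infinite degree, the exponent tends to one as $\varepsilon\downarrow0$.

Test data are less useful when training data are also scarce.

**Theorem 4.2.** Let $\mathcal W$ be regular and let $I,J\to\infty$. If $I+J=o(k/\log k)$, then $R_0(k,I,J)\to\omega_1/2$. If $\min\{I,J\}\log k/k\to\infty$, then $R_0(k,I,J)\to0$.

The next statement covers all sets that are not regular.

**Proposition 4.3.** If $u_0=1$, then $V=\operatorname{ess\,sup}l$, which does not depend on $q$. If $0<u_0<1$, then for every $k\ge2$ and every finite $J$,

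$$R_0(k,\infty,J)\ge\frac12\left(\frac{\kappa u_0}{\kappa u_0+1-u_0}-\frac{u_0}{u_0+\kappa(1-u_0)}\right)>0.$$

### 4.2 Classification of Uncertainty Sets

Write $Z_+=\max\{Z,0\}$ and $Z_-=\max\{-Z,0\}$.

**Theorem 4.4.** Let $\mathcal W$ be regular and let $D\ge1$. Then $\omega_D=0$ if and only if, for bounded $Z$, whether $\rho(Z)\le0$ is determined by

$$\mathbf m_D(Z)=\big(\mathbb EZ_-,\ \mathbb EZ_+,\ \mathbb EZ_+^2,\ \dots,\ \mathbb EZ_+^D\big).$$

In particular, the degree does not depend on $\kappa>1$.

**Remark 4.2.** The condition $\omega_D=0$ is local and treats both signs alike. The conclusion is global, and all higher moments of $Z_-$ disappear. The proof first joins distant laws by many small moment-preserving changes. It then adjusts the higher moments of $Z_-$ using a remote tail, which has a negligible effect on $\rho$.

For $c\ge0$, define

$$\mathcal W_{D,c}=\left\{\frac{1+h}{\mathbb E(1+h)}:\ h\ge0,\ \|h\|_{D/(D-1)}\le c\right\},$$

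with the supremum norm when $D=1$. Thus $\mathcal W_{1,c}$ is the density-ratio neighbourhood $\{w:\operatorname{ess\,sup}w\le(1+c)\operatorname{ess\,inf}w\}$.

A *divergence ball* is a set $\{w:\mathbb E\phi(w)\le\varrho\}$ with $\varrho>0$. Here $\phi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and finite near $1$, with $\phi(1)=0$. The ball is regular whenever $\phi(t)/t\to\infty$.

**Corollary 4.5.**

(i) A regular set has degree one if and only if it equals $\mathcal W_{1,c}$ for some $c\ge0$.

(ii) For every $D\ge1$ and $c>0$, the set $\mathcal W_{D,c}$ is regular and has degree $D$.

(iii) Every regular divergence ball has infinite degree.

**Remark 4.3.** For $\mathcal W_{1,c}$, the risk $V$ is the root in $\tau$ of $\sum_xq_x\mathbb E[l-\tau+c(l-\tau)_+\mid X=x]$. If $P$ is known, replace $q$ by the empirical test distribution. The resulting function has slope at most $-1$, and its value at $V$ is an average of $J$ independent centred variables bounded by $1+c$. Its root therefore has expected error at most $(1+c)/\sqrt J$.

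### 4.3 The Bootstrap Quantile

ATDU replaces the supremum by a quantile over resamples. Consider its ideal form, with unlimited training data and resamples, and with each resample transported by the exact map $\Psi$. The objective is then the lower $\alpha$-quantile $V_{S,\alpha}(\pi)$ of

$$L=\frac{\sum_{s=1}^Sr_sl_s}{\sum_{s=1}^Sr_s},\qquad (r_s,l_s)\overset{\rm iid}{\sim}\pi.$$

**Proposition 4.6.** Fix $S\ge2$, $\alpha\in(0,1)$ and $j\ge1$. There is $\varepsilon>0$ such that, whenever $J=o(k^{1-1/(j+1)})$, the minimax error for $V_{S,\alpha}$ is at least $\varepsilon$ for large $k$. This holds even when $P$ is known.

## 5 Examples

For $\gamma\ge1$ and $c>1$, the Cressie–Read ball is $\{w:\|w\|_{\gamma/(\gamma-1)}\le c\}$. The case $\gamma=1$ gives conditional value at risk (CVaR). The case $\gamma=2$ gives the $\chi^2$ ball, which Tian et al. use without transport as a baseline.

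**Theorem 5.1.** For the Cressie–Read ball, $\omega_j=\Theta(j^{-\gamma})$. For the KL ball $\{w:\mathbb E[w\log w]\le\varrho\}$ with $\varrho>0$, $\omega_j=\Theta(j^{-1})$. The constants depend only on the ball and $\kappa$.

By Theorem 4.1, there are constants $c_1,c_2>0$ such that, for every sufficiently small fixed $\varepsilon$ and all large $k$,

$$k^{1-c_1\varepsilon^{1/\gamma}}\le J^*(k,\varepsilon)\le k^{1-c_2\varepsilon^{1/\gamma}}.$$

For KL, the same bounds hold with $\gamma=1$.

The total variation ball of radius $\varrho\in(0,1)$ has $u_0=\varrho$. The reverse KL ball $\{w:-\mathbb E\log w\le\varrho\}$ has $u_0=1-e^{-\varrho}$. Proposition 4.3 applies to both.

## 6 Conclusion

Within our model, objective (1) admits no small-sample guarantee, uniform in the domain size, for the standard divergence balls. This remains true for arbitrarily mild covariate shift and a known training distribution. When that distribution is known, two changes remove the dependence on the domain. One can transport a density-ratio neighbourhood, or transport the centre first and then place a regular set around it.

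These are worst-case results at fixed accuracy. They do not exclude better rates for smooth or parametric density ratios, and they do not contradict ATDU's benchmark performance. The limiting constant is exact for evaluation. For minimization we determine it within a factor of four.

## References

J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 63, 2017.

A. Ahmadi-Javid. Entropic value-at-risk: A new coherent risk measure. *Journal of Optimization Theory and Applications*, 155, 2012.

F. Bellini, B. Klar, A. Müller, and E. Rosazza Gianin. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54, 2014.

S. Ben-David and R. Urner. On the hardness of domain adaptation and the utility of unlabeled target samples. In *ALT*, 2012.

L. DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Annals of Statistics*, 9, 1981.

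R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 49, 2021.

C. Frogner, S. Claici, E. Chien, and J. Solomon. Incorporating unlabeled data into distributionally robust learning. arXiv:1912.07729, 2019.

Y. Han, J. Jiao, and T. Weissman. Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124, 2016.

J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64, 2018.

D. Kepplinger and A. N. Vidyashankar. Domain adaptation with target information via doubly-anchored distributionally robust optimization. arXiv:2609.32730, 2026.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

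S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39, 2009.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 2002.

T. Sutter, A. Krause, and D. Kuhn. Robust generalization despite distribution shift via minimum discriminating information. In *NeurIPS*, 2021.

P. Tian, H. Sha, J. Wu, Y. He, and P. Cui. Towards better generalization on test data with distributional uncertainty. Manuscript, n.d.

G. Valiant and P. Valiant. The power of linear estimators. In *FOCS*, 2011.

L. Wasserman. Invariance properties of density ratio priors. *Annals of Statistics*, 20, 1992.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

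Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

J. F. Ziegel. Coherence and elicitability. *Mathematical Finance*, 26, 2016.

# Supplementary Material

Section A collects preliminary facts. Section B proves the minimax results, and Section C proves the classification. Sections D and E treat the bootstrap quantile and the examples. Constants $C$ may change between occurrences.

## A Preliminaries

Conditioning $w$ on $Z$ shows that $\rho(Z)$ depends only on the law $\mu$ of $Z$, so we also write $\rho(\mu)$. The functional $\rho$ is monotone, subadditive and positively homogeneous, and $\rho(Z+c)=\rho(Z)+c$. Since $1\in\mathcal W$, we have $\rho(Z)\ge\mathbb EZ$.

**Lemma A.1.** The numbers $V-\tau$ and $\rho(r(l-\tau))$ have the same sign, and their absolute values are within a factor $\kappa$ of each other. If $\mathcal W$ is regular, then $\rho$ is weakly continuous on the laws supported in any fixed compact interval, $V$ is continuous on $\Pi$, and $\omega_j\downarrow0$.

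*Proof.* Let $V_w$ be the ratio in (2). Then $\mathbb E[wr(l-\tau)]=\mathbb E[wr](V_w-\tau)$, and $\mathbb E[wr]\in[1/\kappa,\kappa]$. Taking suprema proves the first claim.

If $|Z|,|Z'|\le M$, then for every $\delta>0$,

$$|\rho(Z)-\rho(Z')|\le\delta+2M\,u\big(\Pr(|Z-Z'|>\delta)\big).$$

The quantile coupling now gives continuity of $\rho$. Applying the first claim with $\tau=V(\pi)$ gives continuity of $V$ at $\pi$.

If $\omega_j$ did not tend to zero, compactness would give two laws with identical mixed moments and different values of $V$. Such laws must coincide, which is a contradiction. □

Call a compact interval $H\subset\mathbb R\setminus\{0\}$ *short* if $\max_H|z|\le\kappa\min_H|z|$.

**Lemma A.2.** Let $j\ge1$. Suppose that laws $\mu,\mu'$ on $[-M,M]$ agree outside a short interval $H$ and have the same moments up to order $j$. Then there are $\pi\sim_j\pi'$ in $\Pi$ under which $2Mr(l-\frac12)$ has laws $\mu$ and $\mu'$, respectively.

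*Proof.* The two laws give $H$ the same mass. If this mass is positive, they also have the same conditional mean $\bar z$ on $H$. For $Z$ drawn from either law, put

$$(r,l)=\begin{cases}\big(Z/\bar z,\ \tfrac12+\bar z/(2M)\big),&Z\in H,\\ \big(1,\ \tfrac12+Z/(2M)\big),&Z\notin H.\end{cases}$$

Then $r\in[1/\kappa,\kappa]$, $\mathbb Er=1$ and $2Mr(l-\frac12)=Z$. On $H$, the loss is constant and the moments of $r$ agree up to order $j$. Outside $H$, the laws agree. □

We will also use *Chebyshev extrapolation*. Let $T$ be the Chebyshev polynomial of degree $L$ for an interval, with extremal points $t_0,\dots,t_L$. For $x$ outside the interval, Lagrange interpolation gives $Q(x)=\sum_ac_aQ(t_a)$ for every polynomial $Q$ of degree at most $L$. The signs of the $c_a$ alternate, so $\sum_a|c_a|=|T(x)|$.

## B Proofs of the Minimax Results

### B.1 Lower Bounds in Theorems 4.1 and 4.2

**Lemma B.1.** Let $U,U'$ be open neighbourhoods of $\pi,\pi'\in\Pi$. Suppose that either

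(a) $\pi\sim_j\pi'$, $I=\infty$ and $J=o(k^{1-1/(j+1)})$; or

(b) $\pi\sim_1\pi'$ and $I+J=o(k/\log k)$.

Among instances with $Y\equiv0$, consider any randomized test of whether the profile lies in $U$ or in $U'$. Its two worst-case error probabilities sum to at least $1-o(1)$.

*Proof.* Contracting $r$ slightly towards $1$ by an affine map preserves $\sim_j$. We may therefore assume that $r$ lies in a compact subinterval of $(1/\kappa,\kappa)$. Let $\nu_l,\nu'_l$ be the conditional laws of $r$ given $l$.

We construct two priors, each with independent triples $(l_x,\lambda_x,r_x)$. The $l_x$ are drawn from the common loss marginal and revealed through $f(x)=\sqrt{l_x}$. We set $p_x\propto\lambda_x$ and $q_x\propto\lambda_xr_x$. The actual density ratio is $r_x/\bar r$, where $\bar r=\sum_xp_xr_x$.

In both cases, $\sum_xp_x\delta_{(r_x,l_x)}$ will converge in probability to $\pi$ under the first prior and to $\pi'$ under the second. Hence $\bar r\to1$. With probability tending to one, the instance is then valid and its profile lies in the required neighbourhood.

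We give the learner independent Poisson counts $M_x$ with means $\lambda_xr_x$. In case (b), we also give independent Poisson counts $N_x$ with means $\lambda_x$. Their totals will exceed the required sample sizes with probability tending to one, so the original samples can be simulated. It suffices to show that the total variation distance between the two laws of the observations tends to zero.

*Case (a).* By increasing $J$, assume that $J\to\infty$. Take $\lambda_x=\lambda=2J/k\to0$, and draw $r_x$ from $\nu_{l_x}$ or $\nu'_{l_x}$. The training distribution is the same for all instances. The required convergence and the claim about the total follow from the law of large numbers.

Given $l_x$, let $g,g'$ be the two probability mass functions of $M_x$. For $t\le j$, expanding $e^{-\lambda r}(\lambda r)^t$ and using the matching moments gives $|g(t)-g'(t)|\le C\lambda^{j+1}$. Also $g(t)\ge\lambda^t/C$ for these $t$. Both laws give mass at most $C\lambda^{j+1}$ to $\{t>j\}$. Therefore

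$$\sum_t\big(\sqrt{g(t)}-\sqrt{g'(t)}\big)^2\le C\sum_{t\le j}\lambda^{2j+2-t}+C\lambda^{j+1}\le C\lambda^{j+1}.$$

Squared Hellinger distance is subadditive over independent coordinates, and $k\lambda^{j+1}\to0$.

*Case (b).* Let $n=\max\{I,J,\sqrt k\}$. Choose $\eta\to0$ slowly enough that $n\log k/(\eta k)\to0$. Put

$$\Lambda=\log k,\qquad L=\lceil2e^2(1+\kappa)\Lambda\rceil,\qquad h=\eta/L^2.$$

Chebyshev extrapolation from $[h,1]$ to $0$ gives nodes $t_a$ and coefficients $c_a$ with

$$\sum_ac_a=1,\qquad\sum_ac_at_a^s=0\quad(1\le s\le L),$$

$$A:=\sum_a|c_a|=\cosh\big(2L\operatorname{artanh}\sqrt h\big)\to1.$$

Let $B=\sum_a|c_a|/t_a$. Independently of $l_x$, choose $a$ with probability $|c_a|/(Bt_a)$ and set $\lambda_x=\Lambda t_a$. Under the first prior, draw $r_x$ from $\nu_{l_x}$ if $c_a>0$, and from $\nu'_{l_x}$ otherwise. Under the second prior, exchange the two laws.

We have $\mathbb E\lambda_x=\Lambda A/B\ge\Lambda h$. Use only $k'=\lceil2n/\mathbb E\lambda_x\rceil$ covariate values. This is possible because $k'=O(n\log k/\eta)=o(k)$.

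For bounded $\varphi$, the quantity $\sum_x\lambda_x\varphi(r_x,l_x)/(k'\mathbb E\lambda_x)$ has variance $O(\Lambda/n)$. Under the first prior, its mean is

$$\frac{A+1}{2A}\int\varphi\,d\pi+\frac{A-1}{2A}\int\varphi\,d\pi'.$$

Under the second prior, $\pi$ and $\pi'$ are exchanged. This proves the required convergence. Taking $\varphi=1$ and $\varphi=r$ shows that both count totals are $(2+o_{\mathbb P}(1))n$.

Given $l_x=l$, the two probabilities of $(N_x,M_x)=(N,M)$ differ by

$$\frac1B\sum_a\frac{c_a}{t_a}\int e^{-\Lambda t_a(1+r)}\frac{(\Lambda t_a)^{N+M}r^M}{N!\,M!}\,d(\nu_l-\nu'_l)(r).$$

Expand the integrand in powers of $\Lambda t_a$. The coefficient of the $s$th power is a polynomial in $r$ of degree at most $s$. The terms with $s\le1$ vanish because $\pi\sim_1\pi'$. Those with $2\le s\le L+1$ vanish by the choice of the $c_a$.

Summed over $N$ and $M$, the absolute values of the order-$s$ terms of the integrand are at most $(2\Lambda(1+\kappa))^s/s!$. For $s>L$, this is at most $e^{-s}$. The total variation distance per coordinate is thus $O(e^{-L})=O(k^{-2})$. Summing over coordinates completes the proof. □

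Now take $\pi\sim_j\pi'$ with $V(\pi')-V(\pi)$ close to $\omega_j>0$. By continuity, choose neighbourhoods on which $V\le v$ and $V\ge v'$, respectively, with $v'-v$ close to $\omega_j$.

Given an estimator, choose $U'$ with probability $(\hat V-v)/(v'-v)$, truncated to $[0,1]$. Each error probability is at most $\mathbb E|\hat V-V|/(v'-v)$. Lemma B.1 gives the lower bounds on $R_0$ in both theorems.

For regret, add the constant predictor $\sqrt{(v+v')/2}$. Its risk is $(v+v')/2$, so a wrong choice costs at least $(v'-v)/2$. One of the two worst-case error probabilities is at least $1/2-o(1)$. This gives the bound $\omega_j/4$. □

### B.2 Upper Bounds in Theorems 4.1 and 4.2

**From moments to risk.** Let $\Phi$ be a family of continuous functions of $(r,l)$. Let $\omega_\Phi$ be the supremum of $|V(\pi)-V(\pi')|$ over pairs that agree on the integrals of all $\varphi\in\Phi$. Suppose that each integral can be estimated consistently, uniformly over instances.

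Fix $\varepsilon>0$. The pairs with $|V(\pi)-V(\pi')|\ge\omega_\Phi+2\varepsilon$ form a compact set. Hence there are a finite $\Phi_0\subset\Phi$ and $\delta>0$ such that each of these pairs differs by more than $2\delta$ on some $\varphi\in\Phi_0$.

Return the midpoint of the range of $V$ over laws whose $\Phi_0$-integrals are within $\delta$ of the estimates. With probability tending uniformly to one, the true profile is among these laws. The error is then at most $\omega_\Phi/2+\varepsilon$. Choosing the predictor with the smallest estimate has regret at most $\omega_\Phi+2\varepsilon+o(1)$.

**Theorem 4.1(ii).** Take $\Phi=\{r^il^t:0\le i\le j,\ t\in\mathbb N_0\}$, so that $\omega_\Phi=\omega_j$. We must show that $\hat a_{i,t}$ is uniformly consistent. This is clear for $i=0$.

For $i\ge1$, write $g_x=\mathbb E[l^t\mid X=x]$, $\hat g_x=\hat g_{x,t}$ and $\theta_x=p_x/\hat p_x$. The choice in Algorithm 1 gives $\eta\to0$ and $\eta I/k\to\infty$.

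If $p_x<\eta/k$, then $\theta_x\le1$, and these points have total mass at most $\eta$. At all other points, $Ip_x\to\infty$ uniformly. There $\theta_x\to1$ and $\hat g_x-g_x\to0$ in probability, uniformly. The binomial lower-tail bound and $\theta_x\le Ip_x$ give

$$\mathbb E\theta_x^b\le2^b+(Ip_x)^be^{-Ip_x/8}\le C_b\qquad(b\ge0).$$

For $I=\infty$, these conclusions are immediate.

Given the training sample, $\hat a_{i,t}$ is a U-statistic with kernel $1\{x_1=\dots=x_i\}\hat g_{x_1}\hat p_{x_1}^{1-i}$. Its conditional mean is $\sum_xp_xr_x^i\theta_x^{i-1}\hat g_x$. By the preceding bounds, its difference from $\sum_xp_xr_x^ig_x=\mathbb E[r^il^t]$ tends uniformly to zero in $L^1$.

The variance formula for U-statistics bounds the conditional variance by

$$C\sum_{s=1}^iJ^{-s}\sum_xq_x^{2i-s}\hat p_x^{\,2-2i}\le C\sum_{s=1}^i\frac{(k/\eta)^{s-1}}{J^s}\sum_xp_x\theta_x^{2i-s-1}.$$

Since $k^{1-1/j}/J\le\eta^2$, we have $(k/\eta)^{s-1}J^{-s}\le\eta^s$ for $s\le j$. The expected conditional variance therefore tends to zero. □

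**Theorem 4.2.** When $Y\equiv0$, the loss $l_x=f(x)^2$ is known. Sample averages estimate $\mathbb El^t$ and $\mathbb E[rl^t]$, which gives the upper bound $\omega_1/2$.

For the second claim we use the following result [Valiant and Valiant, 2011, Jiao et al., 2018]. The $L^1$ distance between two unknown distributions on $k$ points can be estimated uniformly consistently from $n$ draws of each, provided that $n\log k/k\to\infty$.

Take $\Phi=\{l^t|r-a|:t\in\mathbb N_0,\ a\in[1/\kappa,\kappa]\}$. Its span is dense in the continuous functions, so $\omega_\Phi=0$. Keep each test point $x$ with probability $l_x^t/\kappa$ and each training point with probability $al_x^t/\kappa$. Replace discarded points by one new symbol. The $L^1$ distance between the resulting distributions, multiplied by $\kappa$, is

$$\mathbb E\big[l^t|r-a|\big]+\big|\mathbb E[rl^t]-a\,\mathbb El^t\big|.$$

Sample averages estimate the second term, so the first can also be estimated. □

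### B.3 Proof of Proposition 4.3

If $u_0=1$, the adversary can place nearly all its mass on any event of positive probability. Thus $V=\operatorname{ess\,sup}l$.

Otherwise, use two covariate values. The first has training mass $t$, loss $1$ and ratio $a\in\{\kappa,1/\kappa\}$. The second has loss $0$ and ratio $b=(1-ta)/(1-t)$. For small $t$, both instances are valid, and

$$V=\frac{a\,u(t)}{a\,u(t)+b\,(1-u(t))}.$$

Their test samples have total variation distance at most $J\kappa t$. Apply the two-point testing bound and let $t\downarrow0$. □

## C Proof of the Classification

### C.1 Proof of Theorem 4.4

If $\pi\sim_D\pi'$, then $\mathbf m_D(r(l-\tau))$ is the same under both laws for every $\tau$. The stated condition and Lemma A.1 then give $V(\pi)=V(\pi')$.

Conversely, assume that $\omega_D=0$. A *splitting* of a compactly supported law is a decomposition $\mu=\mu_++\mu_-$ into nonnegative measures on $[0,\infty)$ and $(-\infty,0]$. An atom at zero may be divided in any way.

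Call two laws *$(D,m)$-matched* if they have splittings whose positive pieces share the moments of orders $0,\dots,D$, and whose negative pieces share those of orders $0,\dots,m$.

**Step 1. No $(D,D)$-matched laws satisfy $\rho(\mu)<0<\rho(\mu')$.**

Suppose that they do. Convolve the positive pieces with a smooth density supported in $[t,2t]$, and the negative pieces with its reflection. The laws remain matched, and $\rho$ changes by at most $2t$. They are now supported in some $K=[-M,-t]\cup[t,M]$.

Mix the same small amount of the uniform law on $K$ into each. By Lemma A.1, both operations can preserve the strict inequalities. The two densities are now bounded below on $K$.

Their difference $g$, taken as $\mu'-\mu$, is smooth on $\mathbb R$. It annihilates polynomials of degree at most $D$ on each component of $K$. Consequently,

$$G(z)=\frac1{D!}\int_{-\infty}^z(z-v)^Dg(v)\,dv$$

vanishes outside $K$ and satisfies $G^{(D+1)}=g$.

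Choose a finite smooth partition of unity $(\chi_a)$ near $K$, with each member supported in a short interval. Put $g_a=(\chi_aG)^{(D+1)}$. Then $g=\sum_ag_a$. Each $g_a$ is supported in both $K$ and a short interval, and annihilates polynomials of degree at most $D$.

For large $n$, all the measures

$$\mu+\frac in\,g\,dz+\frac1n\sum_{a\le b}g_a\,dz,\qquad0\le i<n,$$

are probability measures. Indeed, the first two terms form a convex combination of $\mu$ and $\mu'$, and the last has density uniformly $O(1/n)$.

These measures form a chain from $\mu$ to $\mu'$ whose consecutive members satisfy the hypotheses of Lemma A.2. Since $\omega_D=0$, Lemma A.1 shows that the sign of $\rho$ is constant along the chain. This is a contradiction.

**Step 2. No $(D,1)$-matched laws satisfy $\rho(\mu)<0<\rho(\mu')$.**

Suppose that they do. For large $M$, let $\sigma$ be the signed measure on $\{-M,-2M,\dots,-(D+1)M\}$ whose moments of orders $0,\dots,D$ equal those of $\mu'_--\mu_-$.

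The moments of orders zero and one vanish. Rescaling the Vandermonde system therefore shows that $\sigma^+$ and $\sigma^-$ have a common mass $\xi=O(M^{-2})$. The laws

$$\mu_M=\frac{\mu+\sigma^+}{1+\xi},\qquad\mu'_M=\frac{\mu'+\sigma^-}{1+\xi}$$

are $(D,D)$-matched. For large $M$, the law $\mu_M$ is stochastically smaller than $\mu$. Hence $\rho(\mu_M)<0$.

Let $Z'\sim\mu'$, and choose $w\in\mathcal W$, a function of $Z'$, with $\mathbb E[wZ']>0$. Realize $\mu'_M$ by replacing $Z'$ with a tail value on an independent event of probability $\xi/(1+\xi)$. Then

$$\rho(\mu'_M)\ge\frac{\mathbb E[wZ']-\xi(D+1)M}{1+\xi}>0$$

for large $M$. This contradicts Step 1.

**Step 3. Every event $B$ of positive probability has $\rho(-1_B)<0$.**

Let $A$ be disjoint from $B$, with $u(\Pr(A))<1/2$. Then $\rho(1_A-1_{A^c})<0$. This variable is $(D,1)$-matched with

$$1_A-\frac{\Pr(A^c)}{\Pr(B)}1_B,$$

so the latter has $\rho\le0$ by Step 2.

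By regularity, $B^c$ can be partitioned into finitely many such events $A$. Subadditivity gives $\rho(1_{B^c}-C1_B)\le0$ for some $C\ge0$. Subtracting $1$ gives $(C+1)\rho(-1_B)\le-1$.

**Step 4. If two laws are $(D,1)$-matched with nonzero negative pieces, then $\rho(\mu)\le0$ if and only if $\rho(\mu')\le0$.**

Suppose that $\rho(\mu)\le0<\rho(\mu')$. Shift both negative pieces to the left by $t>0$. The laws remain matched.

Let $B$ be the event corresponding to the negative piece of $\mu$. The first value becomes at most $\rho(\mu)+t\rho(-1_B)$, which is negative by Step 3. The second is at least $\rho(\mu')-t$. For small $t$, this contradicts Step 2.

**Step 5. The vector $\mathbf m_D(Z)$ determines whether $\rho(Z)\le0$.**

Suppose that $\mathbf m_D(Z)=\mathbf m_D(Z')$. If $\mathbb EZ_-=0$, both variables are nonnegative. Each then has $\rho\le0$ exactly when their common mean is zero.

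Otherwise, assume that $a=\Pr(Z>0)\le a'=\Pr(Z'>0)<1$. Write $\mu,\mu'$ for the two laws and put

$$\mu''=\mu|_{(0,\infty)}+(a'-a)\delta_0+\mu'|_{(-\infty,0]}.$$

Assigning the middle atom to the negative piece makes $\mu''$ and $\mu$ $(D,1)$-matched. Assigning it to the positive piece makes $\mu''$ and $\mu'$ $(D,1)$-matched. Two applications of Step 4 finish the proof. □

### C.2 Proof of Corollary 4.5

**Part (ii).** The set $\mathcal W_{D,c}$ is the mean-one section of a convex cone. It is law invariant and closed under conditional expectations. It is $L^1$-closed by Fatou's lemma, since the normalizers lie in $[1,1+c]$. Hölder's inequality gives $u(t)\le t+ct^{1/D}$, so the set is regular. Duality of norms gives

$$\rho(Z)\le0\iff\mathbb EZ+c\|Z_+\|_D\le0.\tag{3}$$

Its degree is therefore at most $D$, including when $c=0$.

Let $D\ge2$ and $c>0$. Choose bounded nonnegative $U,U'$, vanishing outside an event $A$ of probability $1/2$, with equal moments up to order $D-1$ and $\|U\|_D<\|U'\|_D$. Choose $b>0$ so that $U-b1_{A^c}$ gives equality on the right of (3). Then $U'-b1_{A^c}$ violates that inequality and has the same $\mathbf m_{D-1}$. The degree is exactly $D$.

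**Part (i).** Suppose that the degree is one, and put $v=u(1/2)$. We have $1/2\le v<1$ by Step 3. For $a,b\ge0$ and $\Pr(A)=1/2$,

$$\rho(2a1_A-2b1_{A^c})=2\big(av-b(1-v)\big).$$

By Theorem 4.4, $\rho(Z)\le0$ exactly when $v\,\mathbb EZ_+\le(1-v)\mathbb EZ_-$. This is (3) with $D=1$ and $1+c=v/(1-v)$.

Since $\rho(Z)=\inf\{\tau:\rho(Z-\tau)\le0\}$, the sets $\mathcal W$ and $\mathcal W_{1,c}$ have the same support function. Both are closed and convex, so they coincide. The converse was proved above.

**Part (iii).** Suppose that a regular divergence ball has finite degree $D$. Choose $a\in(0,1)$ with $\phi(a)<\infty$. Choose an event $A$ of probability $t>0$ so small that, with $u=u(t)$,

$$\frac{1-u}{1-t}>a.\tag{4}$$

The variable $1_A-u$ has $\rho=0$. For any $B\subset A^c$ of positive probability, it has the same $\mathbf m_D$ as $(1-u)1_A-u(1-t)1_B/\Pr(B)$. Theorem 4.4 gives

$$(1-u)\,\mathbb E[w1_A]\le u(1-t)\,\mathbb E[w\mid B]\qquad\text{for all }w\in\mathcal W.\tag{5}$$

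By conditioning and mixing with $1$, choose $w$ constant on $A$ and on $A^c$, with $\mathbb E\phi(w)<\varrho$ and with $\mathbb E[w1_A]\in[t,u]$ arbitrarily close to $u$. By (4), its value on $A^c$ lies in $(a,1]$, where $\phi$ is continuous.

Replace $w$ by $a$ on a small event $B\subset A^c$. Raise it uniformly on $A^c\setminus B$ to restore its mean. For small enough $\Pr(B)$, the result remains in the ball. Equation (5) now yields $(1-u)u\le u(1-t)a$, contradicting (4). □

## D Proof of Proposition 4.6

By the intermediate value theorem, some mixture $\mu$ of the uniform laws on $[-2S,-1]$ and $[1,2]$, with both weights positive, satisfies $\Pr(Z_1+\dots+Z_S\le0)=\alpha$ for independent $Z_s\sim\mu$.

The continuous function $F(z)=\Pr(z+Z_2+\dots+Z_S\le0)$ equals $1$ for $z\le z_0=-2(S-1)$ and is less than $1$ for $z>z_0$. Choose a short interval $H\subset(-2S,-1)$ with $z_0$ in its interior. Then $F$ is not a polynomial on $H$.

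Let $g$ be $F$ minus its $L^2(H)$ projection onto polynomials of degree at most $j$, extended by zero. It annihilates those polynomials, and $\int Fg>0$. For small $|t|$, the measure $\mu+tg\,dz$ is a probability measure, under which

$$\Pr(Z_1+\dots+Z_S\le0)=\alpha+tS\int Fg+O(t^2).$$

Apply Lemma A.2 to the measures with parameters $t$ and $-t$, for small $t>0$. We obtain $\pi\sim_j\pi'$ with $\Pr_\pi(L\le\frac12)>\alpha>\Pr_{\pi'}(L\le\frac12)$. Neither law of $L$ has an atom at $1/2$. Thus, for some $\varepsilon>0$,

$$\Pr_\pi\big(L<\tfrac12-2\varepsilon\big)>\alpha>\Pr_{\pi'}\big(L\le\tfrac12+2\varepsilon\big).$$

By the portmanteau theorem, these inequalities persist on neighbourhoods of $\pi$ and $\pi'$. The values of $V_{S,\alpha}$ on the two neighbourhoods are separated by at least $4\varepsilon$. Lemma B.1(a) and the reduction following it give minimax error at least $2\varepsilon-o(1)$. □

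## E Proof of Theorem 5.1

### E.1 An Approximation Bound

Let $\Delta_j$ be the error of best uniform approximation to $x_+^\gamma$ on $[-1,1]$ by polynomials of degree at most $j$. The estimate $\Delta_j=\Theta(j^{-\gamma})$ is classical, and we recall the argument. Jackson's theorem gives $\Delta_j\le Cj^{-\gamma}$. Bernstein's inequality gives $\|Q^{(m)}\|_{[-1/2,1/2]}\le C_mn^m\|Q\|_{[-1,1]}$ for polynomials of degree at most $n$ [DeVore and Lorentz, 1993].

Let $Q_j$ be a best approximant and fix an integer $m>\gamma$. Applying Bernstein's inequality to dyadic differences of best approximants gives $|Q_j^{(m)}|\le Cj^{m-\gamma}$ on $[-1/2,1/2]$.

The $m$th difference of $x_+^\gamma$ at the nodes $-(m-1)h,\dots,0,h$ equals $h^\gamma$. For $h\le1/(2m)$, it follows that

$$h^\gamma\le2^m\Delta_j+Ch^mj^{m-\gamma}.$$

Taking $h$ to be a sufficiently small constant multiple of $1/j$ proves the lower bound.

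### E.2 Cressie–Read Balls

We use the dual formula [Rockafellar and Uryasev, 2002, Duchi and Namkoong, 2021]

$$\rho(Z)=\min_{b\in\mathbb R}\big\{c\|(Z+b)_+\|_\gamma-b\big\}.\tag{6}$$

**Upper bound.** Let $\pi\sim_j\pi'$ and put $v=l-V(\pi)$. Let $Z,Z'$ denote $rv$ under the two laws. Since $\rho(Z)=0$, a minimizer satisfies $b=c\|(Z+b)_+\|_\gamma\ge0$. Also $\mathbb EZ\ge-1$, so $b\le c/(c-1)$.

If $b=0$, then $v\le0$ almost surely and $V(\pi')\le V(\pi)$. Suppose that $b>0$. For $v\le-\kappa b$, the function $(rv+b)_+$ vanishes for every admissible $r$. For $v>-\kappa b$, write

$$(rv+b)_+^\gamma=(b+v_+)^\gamma x_+^\gamma,\qquad x=\frac{rv+b}{b+v_+}.$$

Here $x$ is affine in $r$, and $|x|\le\kappa^2+1$. Approximate $x_+^\gamma$ by a polynomial of degree $j$ and use $\pi\sim_j\pi'$. This gives

$$\mathbb E(Z'+b)_+^\gamma\le(b/c)^\gamma+Cj^{-\gamma}\,\mathbb E(b+v_+)^\gamma.$$

Moreover, $\mathbb E(b+v_+)^\gamma\le b^\gamma+\kappa^\gamma\mathbb E(Z+b)_+^\gamma\le Cb^\gamma$. Equation (6) gives $\rho(Z')\le Cj^{-\gamma}$. Lemma A.1 and symmetry give $\omega_j\le Cj^{-\gamma}$.

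**Lower bound.** Fix $\delta\in(0,1/2]$ with $(1+2\delta)/(1-\delta)\le\kappa$. For a continuous function on an interval, the largest difference of its means under two laws with the same first $j$ moments is twice its error of best degree-$j$ approximation [Lepski et al., 1999, Wu and Yang, 2016]. Thus there are such laws $\nu,\nu'$ on $[-1-\delta,-1+\delta]$ with

$$\int(z+1)_+^\gamma\,d(\nu-\nu')=2\delta^\gamma\Delta_j.$$

Put $A_t=\int(z+1)_+^t\,d\nu$, where $x_+^0=1\{x>0\}$. Then $0\le A_\gamma\le A_{\gamma-1}\le1$. Set

$$\beta=c^{-\gamma},\qquad m=\tfrac12\min\{\beta,1-\beta\},$$

$$a_1=2^{1-\gamma}m(A_{\gamma-1}-A_\gamma),\qquad a_0=\beta-m(2A_{\gamma-1}-A_\gamma).$$

These numbers are nonnegative, and $m+a_1+a_0\le1$. Define

$$\mu=m\nu+a_1\delta_1+a_0\delta_0+(1-m-a_1-a_0)\delta_{-2},$$

and define $\mu'$ by replacing $\nu$ with $\nu'$.

For $Z\sim\mu$, direct substitution gives $\mathbb E(Z+1)_+^\gamma=\mathbb E(Z+1)_+^{\gamma-1}=\beta$. The convex function in (6) therefore has value zero and left derivative zero at $b=1$. Hence $\rho(\mu)=0$. Using $b=1$ for $\mu'$ gives

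$$\rho(\mu')\le c\big(\beta-2m\delta^\gamma\Delta_j\big)^{1/\gamma}-1\le-\frac{2m\delta^\gamma\Delta_j}{\gamma\beta}.$$

Lemmas A.1 and A.2 now give $\omega_j\ge j^{-\gamma}/C$. □

### E.3 The KL Ball

We use the formula $\rho(Z)=\inf_{t>0}t^{-1}(\varrho+\log\mathbb Ee^{tZ})$ [Ahmadi-Javid, 2012].

**Upper bound.** Let $\pi\sim_j\pi'$ with $V(\pi)<V(\pi')$, and take $\tau\in(V(\pi),1)$. Let $Z,Z'$ denote $r(l-\tau)$ under the two laws. Since $\rho(Z)<0$, some $t>0$ satisfies $\mathbb Ee^{tZ}\le e^{-\varrho}$. Jensen's inequality and $\mathbb EZ\ge-1$ give $t\ge\varrho$.

If $t\le j/(e^2\kappa)$, the degree-$j$ Taylor polynomial of $e^{tz}$ has error at most $e^{-j/2}$ on $[-\kappa,\kappa]$. The first $j$ moments of $Z$ and $Z'$ agree. Hence $\rho(Z')\le2e^{\varrho-j/2}/\varrho$.

If $t>j/(e^2\kappa)$, use the common loss marginal to obtain

$$\mathbb Ee^{tZ'/\kappa^2}\le1+\mathbb E\big[e^{t(l-\tau)/\kappa}1\{l>\tau\}\big]\le1+\mathbb Ee^{tZ}\le2.$$

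Then $\rho(Z')\le\kappa^2(\varrho+\log2)/t$. In both cases, $\rho(Z')\le C/j$. Apply Lemma A.1 and let $\tau\downarrow V(\pi)$.

**Lower bound.** Take $\delta$ as in Section E.2. Degree-$j$ Chebyshev extrapolation from $[1-\delta,1+\delta]$ to $1+2\delta$ has $\sum_a|c_a|\le4^j$. Separating positive and negative coefficients and normalizing gives laws $\nu,\nu'$ with the same first $j$ moments. The law $\nu$ is supported in $[1-\delta,1+\delta]$. The law $\nu'$ is supported in $[1-\delta,1+2\delta]$ and gives mass at least $e^{-2j}$ to $1+2\delta$.

Fix $K$ so large that $(1+2\delta)/(K+2)>(1+3\delta/2)/K$. Put

$$\xi=e^{-Kj},\qquad\theta=\frac{\varrho(1+3\delta/2)}{Kj},\qquad\mu=\xi\nu+(1-\xi)\delta_{-\theta},$$

and define $\mu'$ using $\nu'$.

For $t=(Kj-\log j)/(1+\delta)$, we have $\int e^{tz}d\mu\le e^{-t\theta}+1/j$. The product $t\theta$ converges to a number greater than $\varrho$. Thus $\rho(\mu)\le0$ for large $j$.

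For $Z'\sim\mu'$, the event $A=\{Z'=1+2\delta\}$ has probability at least $e^{-(K+2)j}$. Let $v=\varrho/((K+2)j)$ and $w=1-v+v1_A/\Pr(A)$. For large $j$, convexity gives $\mathbb E[w\log w]\le v\log(1/\Pr(A))\le\varrho$. Therefore

$$\rho(\mu')\ge v(1+2\delta)-\theta=\frac\varrho j\left(\frac{1+2\delta}{K+2}-\frac{1+3\delta/2}{K}\right).$$

Lemmas A.1 and A.2 give $\omega_j\ge1/(Cj)$ for large $j$. Monotonicity of $\omega_j$ covers the remaining values. □
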